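# Hypergraph Reconstruction from Higher-Order Counts: The Worst-Case Exponent at Every Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph data are often released only through co-occurrence counts. We study how much information this destroys in the worst case. Fix $d\ge2$, let $r=\lfloor d/2\rfloor$, and suppose that for every set of at most $d$ nodes we are told how many of the $m$ hyperedges contain it. We prove that the worst-case loss is $m^{1+1/(2r-1)}$ bits up to logarithmic factors, with no assumption on the number of nodes, the hyperedge sizes or the overlaps. For every $d\ge4$ this improves polynomially on the bound $m^{1+1/r}$ given by linear algebra.

We then measure the value of supervision. Without training data, a shortlist that is guaranteed to contain 90% of the hyperedges must have logarithmic size of order $m^{1/r}$. Given a random training sample comprising a small fixed fraction of the hyperedges, this drops to $m^{1/(2r-1)}$ up to logarithmic factors, and no further. We also show that counts with error $o(\sqrt m)$ retain all but $o(nm)$ of the $nm$ incidence bits once there are $n\ge m^{1/(2r-1)}\log^{11}m$ nodes. All results are information-theoretic.

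## 1 Introduction

Papers, conversations and protein complexes each involve a set of entities, so together they form a hypergraph. What gets published is usually a projection, which records only how small groups of nodes co-occur. Wang and Kleinberg [1] proposed reconstructing the hypergraph from its projection with the help of training data. They also asked how much a projection can lose in the extreme case, and they left the study of edge multiplicities to future work.

Without multiplicities almost everything can be lost, since one hyperedge containing every node hides all the others. With multiplicities the question has real content, and it comes with a natural parameter. A publisher who finds pairs too lossy can release counts for triples, quadruples, and so on. We determine what each additional order buys.

**The challenge.** Consider counts of order four. A random hypergraph on $n$ nodes carries about $nm$ bits and has about $n^4$ counts. This suggests that the loss peaks near $n=m^{1/3}$, at about $m^{4/3}$ bits. But structured hypergraphs can satisfy many counting constraints for free. At order three the same heuristic predicts $m^{3/2}$, while the truth is about $m^2$. An upper bound must therefore exclude every such cancellation, by an argument that fails at odd orders.

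**Previous work.** Recovery thresholds are known for random hypergraphs with bounded hyperedge size [2, 3, 4]. There are also efficient algorithms for random or randomly perturbed incidence matrices [5, 6]. For arbitrary hypergraphs and $d\ge4$, the best bound we know of follows from rank inequalities for inclusion matrices [7, 8]. It is $O(m^{1+1/r})$, which is $m^{3/2}$ at order four (Proposition 1). That argument describes each hyperedge separately, and Theorem 4(a) shows that no shortlist of individual hyperedges can improve it.

**Using supervised signal.** The framework of [1] first shortlists candidate hyperedges and then classifies them. We find the optimal worst-case shortlist size, on the logarithmic scale, with and without training data. For $d\ge4$ the two exponents differ. Our training hyperedges are sampled from the query hypergraph itself, whereas [1] trains on a separate hypergraph with unrelated node labels.

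**Our approach.** We draw a hypergraph at random from those with a given projection, and identify it through cheap hints. The hints make blocks of random node combinations nearly independent, and make their covariances resistant to further hints. For such blocks, fixed counts force a sum of even powers of covariances to be small, so the remaining uncertainty contracts.

**Contributions.** For every fixed order $d\ge2$:

- We determine the worst-case loss up to logarithmic factors (Theorem 2). The upper bound is new for $d\ge4$.
- We show that, given enough nodes, the loss stays negligible under count errors $o(\sqrt m)$ (Theorem 3).
- We determine the exponents for unsupervised and supervised shortlisting (Theorem 4).

## 2 Preliminaries

**Hypergraph.** A hypergraph on $n$ labelled nodes is a set of $m$ distinct nonempty node sets. Ordering them gives an incidence matrix $B\in\{0,1\}^{n\times m}$, with one column per hyperedge.

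**Projection.** The *$d$-projection* lists, for each set of at most $d$ nodes, the number of hyperedges containing it. The definition applies to any binary matrix. The 2-projection is the projected graph together with its edge multiplicities and node degrees. Throughout,
$$r=\lfloor d/2\rfloor,\qquad t=2r,\qquad p=2r-1 .$$
The number $m$ is large, and $c,C>0$ depend only on $d$.

**Matrices.** Write $\operatorname{Gram}(X)=X^\top X$ and $\operatorname{sum}(M)=\sum_{j,k}M_{jk}$. The symbol $\circ$ is the entrywise product and $\preceq$ is the positive semidefinite (PSD) order. For matrices $U_i$ with columns $u_{i1},\dots,u_{im}$, put
$$T(U_1,\dots,U_t)=\sum_{j=1}^m u_{1j}\otimes\cdots\otimes u_{tj},\qquad T(U)=T(U,\dots,U).$$
Each entry of $T(B)$ is one of the counts in the $d$-projection. Expanding the Euclidean norm gives
$$\|T(U_1,\dots,U_t)\|^2=\operatorname{sum}\big(\operatorname{Gram}(U_1)\circ\cdots\circ\operatorname{Gram}(U_t)\big).\tag{1}$$
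By Schur's product theorem, entrywise products of PSD matrices are PSD. Hence $0\preceq M\preceq M'$ implies $M^{\circ k}\preceq M'^{\circ k}$.

**Information.** All random variables take finitely many values. Entropy $H$ and mutual information $I$ use natural logarithms. The total correlation is
$$\operatorname{TC}(U_1,\dots,U_k)=\sum_iH(U_i)-H(U_1,\dots,U_k)=\sum_i I(U_i;U_1,\dots,U_{i-1}).$$
It bounds the mutual information between any one variable and all the others.

## 3 Task Definition

The input is the node set, the number $m$, and the $d$-projection. We evaluate it in two ways.

- **Loss.** $\operatorname{Loss}_d(m)$ is the maximum, over all inputs, of $\log_2$ of the number of hypergraphs consistent with the input. Up to rounding, it is the number of extra bits needed for exact reconstruction.
- **Shortlist size.** A shortlisting rule also receives $\ell$ training hyperedges, drawn independently and uniformly from the hypergraph. It deterministically outputs at most $\beta$ node sets. Its *recall* is the expected fraction of hyperedges on this list. Let $\beta_d(m,\ell)$ be the least $\beta$ for which some rule has recall at least $0.9$ on every hypergraph with $m$ hyperedges.

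## 4 Worst-Case Analysis

We address three questions. **Q1.** How much can a projection lose? **Q2.** Does the answer depend on exact counts? **Q3.** How much does supervision help? Proofs are in Appendix A.

We begin with the algebraic baseline, which is essentially known [7, 8].

**Proposition 1.** *The $d$-projection determines a list of at most $\exp(Cm^{1/r})$ node sets that contains every hyperedge. Hence $\operatorname{Loss}_d(m)\le Cm^{1+1/r}$.*

Our main result gives the true exponent.

**Theorem 2.** *For every fixed $d\ge2$,*
$$c\,m\Big(\frac m{\log m}\Big)^{1/p}\le \operatorname{Loss}_d(m)\le C\,m^{1+1/p}\log^9m .$$
*The upper bound also holds for the logarithm of the number of binary $n\times m$ matrices with a given $d$-projection, for every $n$.*

| Order $d$ | Exponent from Proposition 1 | True exponent |
|---|---|---|
| 2, 3 | 2 | 2 |
| 4, 5 | 3/2 | 4/3 |
| 6, 7 | 4/3 | 6/5 |
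| $2r,\ 2r+1$ | $1+1/r$ | $1+1/(2r-1)$ |

The bound amounts to about $m^{1/p}$ bits per hyperedge. It is therefore informative when a hyperedge takes more bits than this to write down.

**Theorem 3.** *Fix $d\ge2$. Let $n\ge m^{1/p}\log^{11}m$ and $\Delta=o(\sqrt m)$. Any family of binary $n\times m$ matrices whose $d$-projections pairwise differ by at most $\Delta$ in every count has size $2^{o(nm)}$.*

Both hypotheses are optimal up to logarithmic factors. For $\log m\ll n\le c(m/\log m)^{1/p}$, the construction in Appendix A.6 loses $\Omega(nm)$ bits even with exact counts. For $\Delta=C\sqrt{m\log n}$, Hoeffding's inequality shows that at least half of all matrices have every count within $\Delta/2$ of its mean.

**Theorem 4.** *Fix $d\ge2$ and $0<\gamma\le1/4$.*

*(a) Without training data, $\;c\,m^{1/r}\le\log\beta_d(m,0)\le C\,m^{1/r}$.*

*(b) With training data, $\;c\,(m/\log m)^{1/p}\le\log\beta_d(m,\lceil\gamma m\rceil)\le C\gamma^{-1}m^{1/p}\log^9m$.*

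**Summary.** Moving from an even order to the next odd order does not change any of these exponents. From order four on, hyperedges can be much more ambiguous individually than they are jointly. Training data lets a shortlist exploit this difference.

## 5 Reconstruction Framework

### 5.1 Overview

We work with integer combinations of the rows of $B$. In this section, $\mu$ is the law of an $s\times m$ integer matrix $Y$, where $s\le m^2$ and all entries have absolute value at most $m$. We assume that $\mu$ is *$\Delta$-consistent*: for all $Y,Y'$ in its support, $T(Y)$ and $T(Y')$ differ by at most $\Delta$ in every entry.

A *hint* is a random variable $J$ jointly distributed with $Y$. Its *cost* is $I(Y;J)$, and its *posteriors* are the conditional laws $\mu_J$. Expected costs of successive hints add up, and posteriors remain $\Delta$-consistent. Define
$$\varphi(\mu)=2^{-s}\sum_{g\in\{\pm1\}^s}H(g^\top Y).$$
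Conditioning reduces entropy, so $\mathbb E\varphi(\mu_J)\le\varphi(\mu)$.

The proof has four steps. We (1) make the posterior stable, (2) use the counts to bound a stable covariance, (3) turn this into a contraction, and (4) iterate. Appendix A.5 then chooses $Y$ so that $s\varphi$ is within a logarithmic factor of the entropy of $Y$.

### 5.2 Stable Posteriors

A law $\nu$ is *stable* for a function $\Psi$ of distributions if every hint $W$ for $\nu$ satisfies
$$\Psi(\nu)-\mathbb E\Psi(\nu_W)\le I_\nu(Y;W).$$

**Lemma 5.** *Let $\Psi_1,\dots,\Psi_k$ be nonnegative, continuous and concave. There is a hint of cost at most $\sum_i\Psi_i(\mu)$ whose posteriors are all stable for every $\Psi_i$.*

This is a variational form of familiar decomposition arguments, including pinning [9, 10] and low-entropy decompositions with small covariance [11, 12].

### 5.3 Positivity at Even Order

Given weights $w_1,\dots,w_m>0$, define a norm on $m\times m$ matrices by
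$$\|M\|_*^{2p}=\sum_{j,k}\frac{M_{jk}^{2p}}{w_jw_k}.$$
By Schur's theorem it is monotone on PSD matrices. For $\lambda>0$, let $D=\operatorname{diag}(\sqrt{w_j/\lambda})$. For a random $q\times m$ matrix $U$, put $\Sigma_U=q^{-1}\mathbb E\operatorname{Gram}(U-\mathbb EU)$, and consider the two functions
$$q\operatorname{tr}(D\Sigma_UD),\qquad q\log\det(I+D\Sigma_UD).\tag{2}$$
Both are concave in the law of $U$, by the law of total covariance and the monotonicity and concavity of $\log\det$.

**Lemma 6.** *Let $U_1,\dots,U_t$ be jointly distributed $q\times m$ matrices, each with a law that is stable for both functions in (2). For any fixed tensor $T_0$ and fixed matrices $A_i$,*
$$\operatorname{sum}(\Sigma_{U_1}\circ\cdots\circ\Sigma_{U_t})\le \frac{C}{q^t}\,\mathbb E\|T(U_1,\dots,U_t)-T_0\|^2+C\lambda\sqrt{\frac{\operatorname{TC}(U_1,\dots,U_t)}q\cdot Q},$$
*where $Q=\sum_i\mathbb E\|q^{-1}\operatorname{Gram}(U_i-A_i)\|_*^{2p}$.*

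We will average this over all $t$-tuples from a collection of blocks. The left side then becomes the sum of the $t$-th powers of the entries of the average covariance. Since $t$ is even, these terms cannot cancel.

### 5.4 Contraction

An *envelope* for $\mu$ is a vector $\sigma\in(0,\infty)^m$ such that $|y_j-y'_j|^2\le\sigma_j$ for the $j$-th columns of any $Y,Y'$ in the support. Given an envelope, set
$$w_j=\sigma_j^{r-1},\qquad S=\sum_j\sigma_j^t,\qquad \Lambda(\mu)=\mathbb E\|\operatorname{Gram}(Y-\mathbb EY)\|_*^{2p}.$$
These weights let us treat columns of very different sizes together. Since $p-r+1=r$, Cauchy–Schwarz gives
$$\Lambda(\mu)\le\sum_{j,k}\frac{(\sigma_j\sigma_k)^p}{w_jw_k}=\Big(\sum_j\sigma_j^r\Big)^2\le mS.\tag{3}$$

**Lemma 7.** *Fix an envelope, and let $0<\delta\le1/2$ and $0<\varepsilon\le1/\log m$. There is a hint of cost at most $C_\delta\big(\varepsilon s\varphi(\mu)+\varepsilon^{-2}m^{1+1/p}\big)$ such that*
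$$\mathbb E\Lambda(\mu_J)\le\delta\big(\Lambda(\mu)+S\big)+C_\delta s^t\Delta^2 .$$
*Here $C_\delta$ depends only on $\delta$ and $d$.*

**Proposition 8.** *Let $0<\varepsilon\le1/\log m$. There is a hint of cost at most*
$$C\log^2m\,\big(\varepsilon s\varphi(\mu)+\varepsilon^{-2}m^{1+1/p}\big)$$
*whose posteriors have envelopes satisfying $\mathbb ES\le m^{-5}+Cs^t\Delta^2$.*

## 6 Application to Designs

All block designs of strength $d$ with given parameters have the same $d$-projection. So do all binary orthogonal arrays of strength $d$ with given dimensions. Theorem 2 therefore gives the following.

**Corollary 9.** *Fix $d\ge2$. The number of $d$-$(v,k,\lambda)$ designs with given parameters and $m$ blocks is at most $\exp(Cm^{1+1/p}\log^9m)$. The same bound holds for binary orthogonal arrays of strength $d$ with $m$ runs and any given number of factors.*

For example, strength-four arrays can have order $\sqrt m$ factors [13], and hence order $m^{3/2}$ entries. Each of them can nevertheless be specified with $m^{4/3+o(1)}$ bits.

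## 7 Additional Related Work

**Reconstruction attacks.** The noise level $\sqrt m$ in Theorem 3 goes back to Dinur and Nissim [14]. Attacks using marginal tables recover one hidden attribute when the other attributes are known and random [15, 16]. Theorem 3 assumes neither, but it bounds the number of candidate tables and does not give an efficient attack.

**Counting designs.** Kuperberg, Lovett and Peled [17] count designs and orthogonal arrays whose size is a sufficiently large power of the minimum possible size. Corollary 9 also applies near the minimum. Ferber, Jain and Zhao [18] improve the rank bound for Hadamard matrices, a case of order two. Our upper bound adds nothing at that order.

## 8 Conclusion

We have determined the worst-case exponent of the information lost by co-occurrence counts at every fixed order. We have also shown that, from order four on, training hyperedges reduce the optimal shortlist exponent. Three questions remain open: the correct power of $\log m$, the behaviour when $d$ grows with $m$, and whether the hints can be decoded efficiently.

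## Appendix A. Proofs

### A.1 Proof of Lemma 5

Let $\Psi=\sum_i\Psi_i$. Hints correspond to finite mixtures $\mu=\sum_a\pi_a\nu_a$, with cost $H(\mu)-\sum_a\pi_aH(\nu_a)$. Choose a mixture minimizing $\sum_a\pi_a(\Psi-H)(\nu_a)$. A minimizer exists because the graph of a continuous function on a simplex has a compact convex hull.

Comparison with the trivial mixture shows that the cost is at most $\Psi(\mu)$. No posterior $\nu$ can be profitably split further, so $\Psi(\nu)-\mathbb E\Psi(\nu_W)\le I_\nu(Y;W)$ for every $W$. By concavity each $\Psi_i$ contributes a nonnegative amount to the left side. Hence the inequality holds for each $\Psi_i$ separately. ∎

### A.2 Proof of Lemma 6

**Step 1: a stable covariance is hard to shrink.** Let $U$ be one of the $U_i$, and write $\widetilde\Sigma=D\Sigma_UD$. We first show that $\widetilde\Sigma\preceq I$.

Take a unit vector $v$, and let $\xi$ be one coordinate of $(U-\mathbb EU)Dv$. For small $\theta>0$, let $W=\pm1$ with conditional probability $(1\pm\theta\xi)/2$. Then $I(U;W)\le\theta^2\mathbb E\xi^2$ and $\mathbb E[\xi\mid W]=\pm\theta\,\mathbb E\xi^2$. The first function in (2) is the total variance of $UD$, so it drops by at least $\theta^2(\mathbb E\xi^2)^2$. Stability gives $\mathbb E\xi^2\le1$. Averaging over the $q$ coordinates gives $v^\top\widetilde\Sigma v\le1$.

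Now let $W$ be any hint. Let $\Sigma_{U|W}$ be the matrix $\Sigma_U$ computed under the posterior, and put
$$F=(I+\widetilde\Sigma)^{-1/2}\big(D\Sigma_{U|W}D-\widetilde\Sigma\big)(I+\widetilde\Sigma)^{-1/2}.$$
Its eigenvalues exceed $-1$, and $\mathbb EF\preceq0$. Let $F_-\succeq0$ be its negative part. Then $\log\det(I+F)\le\operatorname{tr}F-\frac12\|F_-\|_{\rm F}^2$. Stability for the second function in (2) therefore gives $\mathbb E\|F_-\|_{\rm F}^2\le2I(U;W)/q$. Moreover,
$$D\Sigma_{U|W}D\succeq\widetilde\Sigma-(I+\widetilde\Sigma)^{1/2}F_-(I+\widetilde\Sigma)^{1/2},$$
and the subtracted matrix has Frobenius norm at most $2\|F_-\|_{\rm F}$.

Let $A$ and $\Gamma\succeq0$ be functions of $W$. We have $\mathbb E[q^{-1}\operatorname{Gram}(U-A)\mid W]\succeq\Sigma_{U|W}$, so Cauchy–Schwarz yields
$$\mathbb E\langle q^{-1}\operatorname{Gram}(U-A),\Gamma\rangle\ge\mathbb E\langle\Sigma_U,\Gamma\rangle-\lambda\sqrt{\frac{8I(U;W)}q\;\mathbb E\sum_{j,k}\frac{\Gamma_{jk}^2}{w_jw_k}}.\tag{4}$$

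**Step 2: removing the means.** We use conditionally independent copies, as in [19]. Start with $U_i^0=U_i$. For $i=1,\dots,t$ in turn, draw $U_i^1$ as a conditionally independent copy of $U_i^0$, given all other variables constructed so far.

Immediately after stage $i$, exchanging $U_i^0$ and $U_i^1$ preserves the joint law. By induction, $(U_1^{\omega_1},\dots,U_t^{\omega_t})$ has the original joint law for every $\omega\in\{0,1\}^t$.

Stage $i$ increases the total correlation by the mutual information between $U_i^0$ and the other variables then present, so it at most doubles it. The final total correlation is thus at most $2^t\operatorname{TC}(U_1,\dots,U_t)$.

Put $M_i=q^{-1}\operatorname{Gram}(U_i^0-U_i^1)$. By multilinearity,
$$T(U_1^0-U_1^1,\dots,U_t^0-U_t^1)=\sum_\omega(-1)^{|\omega|}\big(T(U_1^{\omega_1},\dots,U_t^{\omega_t})-T_0\big).$$
By (1),
$$\mathbb E\operatorname{sum}(M_1\circ\cdots\circ M_t)\le4^tq^{-t}\,\mathbb E\|T(U_1,\dots,U_t)-T_0\|^2.\tag{5}$$

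**Step 3: replacing one factor at a time.** At stage $i$, apply (4) with $U=U_i^0$ and $A=U_i^1$. Take $W$ to be all variables other than $U_i^0$, and
$$\Gamma=\Sigma_{U_1}\circ\cdots\circ\Sigma_{U_{i-1}}\circ M_{i+1}\circ\cdots\circ M_t .$$
This is a product of $p$ PSD factors. By the AM–GM inequality, $\sum_{j,k}\Gamma_{jk}^2/(w_jw_k)$ is at most the sum of $\|\cdot\|_*^{2p}$ over these factors. For each $l$,
$$qM_l\preceq2\operatorname{Gram}(U_l^0-A_l)+2\operatorname{Gram}(U_l^1-A_l),\qquad q\Sigma_{U_l}\preceq\mathbb E\operatorname{Gram}(U_l-A_l).$$
Monotonicity and convexity of the norm bound the expectation of that sum by $CQ$. Also $I(U_i^0;W)\le2^t\operatorname{TC}(U_1,\dots,U_t)$.

So replacing $M_i$ by $\Sigma_{U_i}$ increases the expected sum by at most $C\lambda\sqrt{\operatorname{TC}\cdot Q/q}$. Starting from (5) and making all $t$ replacements proves the lemma. ∎

### A.3 Proof of Lemma 7

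Let $\kappa\in(0,1)$ be a small constant, chosen at the end in terms of $\delta$ and $d$. Constants written $C$ do not depend on $\kappa$. Write $\varphi=\varphi(\mu)$ and $\Lambda=\Lambda(\mu)$, and set
$$q=\lceil(m/\kappa)^{1/p}\rceil,\qquad b=\varepsilon s\varphi+\frac{qm}{(\kappa\varepsilon)^2}.$$
We construct a hint of cost at most $Cb$. If $s<q$, reveal $Y$, which costs at most $qm\log(2m+1)\le Cb$. So assume $s\ge q$.

**Step 1: choosing blocks.** Put $X=Y-\mathbb E_\mu Y$ and $M=\operatorname{Gram}(X)$. The columns of $X$ satisfy $|x_j|^2\le\sigma_j$. Fix a matrix $Y^*$ in the support.

Let $L=\lceil C_0s/q\rceil$ for a large absolute constant $C_0$. For $q\times s$ sign matrices $G_0,G_1,\dots,G_L$, write
$$Y_a=G_aY,\qquad \widehat M_a=q^{-1}\operatorname{Gram}(G_aX).$$
Averages below run over $a\in[L]$ or over $\mathbf a=(a_1,\dots,a_t)\in[L]^t$, with repetitions allowed. We can fix the sign matrices so that:

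1. $\frac12I\preceq(Lq)^{-1}\sum_{a=1}^LG_a^\top G_a\preceq2I$;
2. $\operatorname{avg}_aH(Y_a)\le6q\varphi$;
3. $\operatorname{avg}_a\mathbb E\|\widehat M_a-M\|_*^{2p}\le C\kappa S$;
4. $\mathbb E\|\widehat M_0-M\|_*^{2p}\le C\kappa S$;
5. $\operatorname{avg}_{\mathbf a}\mathbb E\|(G_{a_1}\otimes\cdots\otimes G_{a_t})(T(Y)-T(Y^*))\|^2\le Cq^ts^t\Delta^2$.

To see this, choose all signs independently and uniformly. We check that each property fails with probability at most $1/6$.

For property 1, the singular values of an $N\times s$ random sign matrix lie within $C(\sqrt s+u)$ of $\sqrt N$ with probability at least $1-2e^{-u^2}$ [20, Theorem 4.6.1]. Property 2 follows from subadditivity of entropy and Markov's inequality.

For properties 3 and 4, fix $X$. The entry $(\widehat M_a-M)_{jk}$ is an average of $q$ independent copies of the centered variable $\langle g,x_j\rangle\langle g,x_k\rangle-\langle x_j,x_k\rangle$. The Khintchine and Marcinkiewicz–Zygmund inequalities bound its $2p$-th moment by $Cq^{-p}(\sigma_j\sigma_k)^p$. By (3), the weighted sum of these moments is at most $CmS/q^p\le C\kappa S$. Now apply Markov's inequality. This estimate is the source of the exponent $1/p$.

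For property 5, expand the square of one of the $q^t$ entries. A term indexed by $(i_1,\dots,i_{2t})\in[s]^{2t}$ has mean zero unless every index value occurs an even number of times. There are at most $Cs^t$ remaining terms, each at most $\Delta^2$ in absolute value. Markov's inequality applies again.

**Step 2: the hint.** First reveal $Y_0$, at cost at most $Cqm\log m\le Cb$. Set
$$\lambda=\frac{Lq}b\sum_j\sigma_j^r .$$
To each resulting posterior, apply Lemma 5 with the two functions (2) for every $U=Y_a$, $a\in[L]$, and with the further function $\varepsilon\sum_{a=1}^LH(Y_a)$.

By concavity, the expected cost is at most the sum of these functions at $\mu$. By property 1, the trace terms sum to at most $2Lq\sum_jw_j\sigma_j/\lambda=2b$. The determinant terms are no larger. By property 2, the entropy term is at most $6\varepsilon Lq\varphi\le Cb$. So the total cost is at most $Cb$.

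Let $\nu$ be the final posterior. A hint for $Y_a$, generated from $Y_a$ alone, is a hint for $Y$ of the same cost. Thus the law of each $Y_a$ under $\nu$ is stable for (2).

**Step 3: the blocks are nearly independent.** Apply stability for the entropy term to the hint $W=(Y_{a_1},\dots,Y_{a_{i-1}})$. This gives
$$\varepsilon\sum_{a=1}^LI_\nu(Y_a;W)\le H_\nu(W)\le\sum_{l<i}H_\nu(Y_{a_l}).$$
Sum over $i\le t$, and average over $\mathbf a$ and $\nu$. Using property 2, $\varphi\le b/(\varepsilon s)$ and $Lq\le Cs$, we obtain
$$\mathbb E\operatorname{avg}_{\mathbf a}\operatorname{TC}_\nu(Y_{a_1},\dots,Y_{a_t})\le\frac{Cq\varphi}{\varepsilon L}\le\frac{Cb}{\varepsilon^2L^2}.$$
By (3) and the definitions of $\lambda$ and $b$,
$$\frac{\lambda^2}q\,\mathbb E\operatorname{avg}_{\mathbf a}\operatorname{TC}_\nu\le\frac{Cq\,(\sum_j\sigma_j^r)^2}{\varepsilon^2b}\le C\kappa^2S.\tag{6}$$

**Step 4: the covariance is small.** Apply Lemma 6 under $\nu$ with
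$$U_i=Y_{a_i},\qquad A_i=G_{a_i}\mathbb E_\mu Y,\qquad T_0=(G_{a_1}\otimes\cdots\otimes G_{a_t})T(Y^*).$$
Average over $\mathbf a$ and $\nu$. The left side becomes $\mathbb E\operatorname{sum}(\overline\Sigma^{\circ t})$, where $\overline\Sigma=\operatorname{avg}_a\Sigma_{Y_a}$ is computed under $\nu$. By property 3, the average of $Q$ is at most $C(\Lambda+S)$. Cauchy–Schwarz, (6) and property 5 give
$$\mathbb E\operatorname{sum}(\overline\Sigma^{\circ t})\le C\kappa(\Lambda+S)+Cs^t\Delta^2 .$$

Let $\Sigma=\mathbb E_\nu\operatorname{Gram}(Y-\mathbb E_\nu Y)$. Property 1 gives $\Sigma\preceq2\overline\Sigma$. We also have $\Sigma_{jk}^2\le\sigma_j\sigma_k$ and $2p-t=2(r-1)$. Since $t$ is even, it follows that $\Sigma_{jk}^{2p}/(w_jw_k)\le\Sigma_{jk}^t$. Hence
$$\mathbb E\|\Sigma\|_*^{2p}\le2^t\,\mathbb E\operatorname{sum}(\overline\Sigma^{\circ t})\le C\kappa(\Lambda+S)+Cs^t\Delta^2.\tag{7}$$

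**Step 5: from the mean Gram matrix to the random one.** We finish with a uniform convexity argument of the kind known for graph norms [21]. For a random matrix $Z$, write $[Z]=(\mathbb E\|Z\|_*^{2p})^{1/(2p)}$, where the expectation includes the choice of $\nu$. Thus $[M]^{2p}=\Lambda$.

Put $K=\operatorname{Gram}(\mathbb E_\nu X)=\mathbb E_\nu M-\Sigma$ and $\eta=[M-K]$. Because $Y_0$ was revealed, $\widehat M_0$ is constant under $\nu$. Therefore $\eta\le2[M-\widehat M_0]+[\Sigma]$, and property 4 and (7) give
$$\eta^{2p}\le C\kappa(\Lambda+S)+Cs^t\Delta^2.\tag{8}$$

Let $X'$ be an independent copy of $X$ under $\nu$. Put $M'=\operatorname{Gram}(X')$ and $R=X^\top X'$, so that $\mathbb E_\nu R=K$. With $P(X)=\sum_jx_j^{\otimes2p}/w_j$, we have
$$\|R\|_*^{2p}=\langle P(X),P(X')\rangle,\qquad \|M\|_*^{2p}=\|P(X)\|^2 .$$
Consequently $[R]\le[M]$.

For real $y,z$ we have $(y+z)^{2p}\ge y^{2p}+2p\,y^{2p-1}z+cz^{2p}$. Apply this entrywise to $K$ and $R-K$. The linear term has mean zero, so
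$$c[R-K]^{2p}\le[R]^{2p}-[K]^{2p}\le[M]^{2p}-[K]^{2p}\le2p\,[M]^{2p-1}\eta .$$
Finally, $\operatorname{Gram}(X-\mathbb E_\nu X)\preceq\mathbb E_{X'}\operatorname{Gram}(X-X')$, and
$$\operatorname{Gram}(X-X')=(M-K)+(M'-K)-(R-K)-(R-K)^\top .$$
By Young's inequality,
$$\mathbb E\Lambda(\nu)\le C\big(\eta^{2p}+\Lambda^{1-1/(2p)}\eta\big)\le\tfrac\delta2\Lambda+C_\delta\,\eta^{2p}.$$
Substitute (8), and choose $\kappa$ small enough in terms of $\delta$ and $d$. ∎

### A.4 Proof of Proposition 8

Start with the envelope $\sigma_j=4m^4$. We describe one round, which is applied to each current posterior with its own envelope.

Keep the envelope fixed and apply Lemma 7 a total of $\lceil\log_2m\rceil+1$ times. By (3), the resulting posterior $\nu$ satisfies
$$\mathbb E\Lambda(\nu)\le3\delta S+2C_\delta s^t\Delta^2 .$$
Next reveal the set $\mathcal B$ of columns $j$ with $|y_j-\mathbb E_\nu y_j|^2>\sigma_j/16$. This costs at most $m$. We get a new envelope by keeping $\sigma_j$ for $j\in\mathcal B$ and dividing it by 4 otherwise.

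The diagonal terms of $\Lambda(\nu)$, together with $2p-2(r-1)=t$, show that $\mathbb E_\nu\sum_{j\in\mathcal B}\sigma_j^t\le16^{2p}\Lambda(\nu)$. For a small enough constant $\delta$, the new value $S'$ thus satisfies
$$\mathbb ES'\le4^{-t}S+16^{2p}\,\mathbb E\Lambda(\nu)\le S/2+Cs^t\Delta^2 .$$

Initially $S$ is polynomial in $m$, so $O(\log m)$ rounds suffice. They use Lemma 7 a total of $O(\log^2m)$ times. The expectation of $\varphi$ never increases, which gives the stated cost. ∎

### A.5 Proof of Theorem 2: Upper Bound

Let $B$ be uniform on the binary matrices with a given $d$-projection. We must bound $H(B)$.

The matrix $BB^\top$ is fixed, and $v^\top B=0$ holds exactly when $v^\top BB^\top v=0$. So all matrices in the support have the same linear relations among their rows. Keeping only a basis of rows, we may assume $n\le m$.

Choose $u_1,u_2,\dots\in\{0,1\}^n$ greedily, with $u_i$ maximizing
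$$f_i=H(u_i^\top B\mid u_1^\top B,\dots,u_{i-1}^\top B).$$
The sequence $f_i$ is nonincreasing. If $f_i>0$, then $u_i$ lies outside the span of its predecessors. Hence $f_{n+1}=0$, and the first $n$ choices determine every row of $B$. Let $k\le n$ maximize $kf_k$. Then
$$H(B)=\sum_{i\le n}f_i\le kf_k(1+\log m).\tag{9}$$

Put $h=\lfloor k/2\rfloor$ and $s=k-h$. Let $Z$ consist of the first $h$ vectors $u_i^\top B$, and let $Y$ be the matrix whose rows are the next $s$. Then
$$H(Y\mid Z)\ge sf_k\ge kf_k/2,\qquad f_{h+1}\le\frac{kf_k}{h+1}\le2f_k .$$

For $g\in\{\pm1\}^s$ we have $g^\top Y=v^\top B$, where $v$ has integer entries in $[-m,m]$. By binary expansion, $v$ is a linear combination of $O(\log m)$ vectors in $\{0,1\}^n$. The greedy choice gives $H(g^\top Y\mid Z)\le Cf_{h+1}\log m$. Writing $\mu_Z$ for the law of $Y$ given $Z$, we get
$$s\,\mathbb E\varphi(\mu_Z)\le C\log m\cdot H(Y\mid Z).$$

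Since $Y$ is a fixed matrix times $B$, the tensor $T(Y)$ is constant. The entries of $Y$ lie in $[0,m]$. So Proposition 8 applies to each $\mu_Z$ with $\Delta=0$.

A posterior with $S<1$ is a point mass, because $Y$ is integral. The entropy remaining after the hint is therefore at most $m^{-5}\cdot sm\log(m+1)\le1$. It follows that
$$H(Y\mid Z)\le C\varepsilon\log^3m\cdot H(Y\mid Z)+C\varepsilon^{-2}m^{1+1/p}\log^2m+1 .$$
Take $\varepsilon=c/\log^3m$ with $c$ small, and absorb the first term into the left side. This gives $H(Y\mid Z)\le Cm^{1+1/p}\log^8m$. Now (9) completes the proof. ∎

### A.6 Proof of Theorem 2: Lower Bound

We combine counting with the classical fold-over construction [13]. Take a set $V_0$ of
$$n_0=\Big\lfloor\Big(\frac m{100\log_2(m+1)}\Big)^{1/p}\Big\rfloor$$
nodes, and one further node $v_0$. Choose $\lfloor m/2\rfloor$ distinct complementary pairs $\{e,V_0\setminus e\}$, and add $v_0$ to both members of each pair. If $m$ is odd, add a singleton hyperedge on a new node. The resulting family $\mathcal F$ of hypergraphs has size
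$$|\mathcal F|=\binom{2^{n_0-1}}{\lfloor m/2\rfloor}\ge2^{(1/2-o(1))n_0m}.$$

Let $\chi_i(e)=\pm1$ record whether $i\in e$. The $d$-projection is determined by the sums $\sum_e\prod_{i\in A}\chi_i(e)$ over the paired hyperedges, for nonempty $A\subseteq V_0$ with $|A|\le d$. These sums vanish when $|A|$ is odd. At most $n_0^{2r}$ sums remain, and each takes at most $m+1$ values.

So $\mathcal F$ has at most $2^{n_0m/100}$ different projections. One of them is shared by at least $2^{n_0m/3}$ hypergraphs. ∎

### A.7 Proof of Theorem 3

Draw a matrix uniformly from the family. Let $s_0=\lceil m^{1/p}\log^{11}m\rceil$, and split the rows into blocks with sizes in $[s_0,2s_0)$. By subadditivity it suffices to show that a block $Y$ with $s$ rows has entropy $o(sm)$, uniformly over blocks.

The law of $Y$ is $\Delta$-consistent, and $\varphi\le m\log(2s+1)$. Proposition 8 with $\varepsilon=\log^{-4}m$ gives a hint of cost $O(sm/\log m)$, after which $\mathbb ES=o(s^tm)$. By Jensen's inequality, $\mathbb E\operatorname{avg}_j\sigma_j/s=o(1)$.

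Under each posterior, column $j$ lies in a Hamming ball of radius $\sigma_j$. Its entropy is at most $s\,h_2(\min\{\sigma_j/s,1/2\})$, where $h_2$ is the binary entropy function. By concavity, the remaining entropy is $o(sm)$. ∎

### A.8 Proof of Proposition 1

For $x\in\{0,1\}^n$, let $v(x)$ list the multilinear monomials of degree at most $r$, evaluated at $x$. The input determines the matrix $\sum_ev(e)v(e)^\top$, which has rank at most $m$. Let $\mathcal X$ be the set of $x$ for which $v(x)$ lies in its range. Every hyperedge belongs to $\mathcal X$.

Order all multilinear monomials by degree and then lexicographically. Call a monomial *standard* if, as a function on $\mathcal X$, it is not a linear combination of earlier ones. There are exactly $|\mathcal X|$ standard monomials, they are closed under taking divisors, and at most $m$ of them have degree at most $r$.

Choose $k=O(m^{1/r})$ with $\binom kr\ge m$. The Kruskal–Katona theorem implies that a downward closed family with at most $\binom kr$ sets of size $r$ has at most $\binom ki$ sets of each size $i\ge r$. Hence $|\mathcal X|\le m+2^k$. ∎

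### A.9 Proof of Theorem 4

**(a)** The upper bound is Proposition 1.

For the lower bound, let $n$ be the largest power of two with $2n^r\le m$. The dual of an extended BCH code is a set $\mathcal C\subseteq\mathbb F_2^n$ of size at most $2n^r$ in which any $2r+1$ coordinates of a uniform element are independent fair bits [13].

For $z\in\mathbb F_2^n$, take $\lfloor m/|\mathcal C|\rfloor$ copies of the set system $\mathcal C+z$. Give each copy its own new node, added to all of its sets. Complete the hypergraph with fewer than $m/2$ singletons on further new nodes.

The projection does not depend on $z$, so neither does the shortlist. For uniform $z$, each translated hyperedge is uniform over $2^n$ possibilities. The average recall is thus at most $1/2+\beta2^{-n}$, which forces $\beta\ge0.4\cdot2^n$.

**(b)** Put $\ell=\lceil\gamma m\rceil$. The upper bound uses standard Bayesian mixture prediction. Let $P$ be the law of $\ell$ independent uniform hyperedges from a uniformly chosen hypergraph consistent with the input. Every sample $e_1,\dots,e_\ell$ from the true hypergraph satisfies
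$$P(e_1,\dots,e_\ell)\ge2^{-\operatorname{Loss}_d(m)}m^{-\ell}.$$
So for some $i\le\ell$,
$$\mathbb E\log_2\frac1{P(e_i\mid e_1,\dots,e_{i-1})}\le k,\qquad\text{where } k=\frac{\operatorname{Loss}_d(m)}\ell+\log_2m .$$
Shortlist every set $e$ such that $P(e\mid e_1,\dots,e_{j-1})\ge2^{-10k}$ for some $j\le\ell$. This list has at most $\ell\,2^{10k}$ members. The hyperedge $e_i$ is uniform and independent of its predecessors. By Markov's inequality, the part of the list with $j=i$ already has recall at least $0.9$. Theorem 2 gives the stated bound on $k$.

For the lower bound, use the family $\mathcal F$ of Appendix A.6. Each member has some training sample whose shortlist contains at least $0.9m$ of its hyperedges. Encode the member by its projection, that sample, and one record for each complementary pair. A record is a flag bit followed by an index into the shortlist if either member of the pair is listed, and by $n_0$ bits otherwise. At most $0.05m$ pairs are of the second kind.

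This encoding is injective, so
$$\big(\tfrac12-o(1)\big)n_0m\le\big(0.01+\gamma+0.05+o(1)\big)n_0m+\tfrac m2\log_2\beta .$$
Since $\gamma\le1/4$, we conclude that $\log_2\beta\ge n_0/3$. ∎
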